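# On the Storage Capacity of Nonlinear Neural Networks in the Critical Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Hopfield networks with $n$ neurons whose synapses are a fixed bounded, continuous, nonconstant function $G$ of the normalized Hebbian sums. Mazza's lower bound for their storage capacity vanishes in the critical case $E(NG(N))=0$, where $N$ is standard normal. We show how far it can be improved in this case. As in his theorem, a given pattern must be retrieved without errors at every diverging load below the capacity. If $G$ is critical and Hölder continuous with exponent $s>1/4$, the capacity is at most $(3n/(4\log n))^{1/3}$, and smooth critical functions come arbitrarily close to this bound. Some regularity is necessary: with $s=1/10$ one can reach the order $(n/\log n)^{2/3}$, and continuous critical functions reach any prescribed $o(n/\log n)$.

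## 1 Introduction

We consider a network of $n$ binary neurons with the dynamics

$$x_i(t+1)=\mathrm{Sgn}\Big(\sum_{j\ne i}w_{ij}x_j(t)\Big).$$

The network is to store $m$ patterns $\xi^{(1)},\dots,\xi^{(m)}\in\{-1,+1\}^n$, whose components are independent uniform signs. We call $m$ the load. Given a synaptic function $G$, which depends on neither $n$ nor $m$, the weights are

$$w_{ij}=\frac{\sqrt m}{n}\,G(Z_{ij}),\qquad Z_{ij}:=\frac1{\sqrt m}\sum_{\nu=1}^m\xi_i^{(\nu)}\xi_j^{(\nu)}. \tag{1.1}$$

Let $P(n,m)$ be the probability that $\xi^{(1)}$ is a fixed point. We call a sequence $M(n)\to\infty$ *admissible* for $G$ if

$$P(n,m(n))\longrightarrow1\quad\text{whenever } m(n)\to\infty \text{ and } m(n)\le M(n). \tag{1.2}$$

The storage problem is to find how fast an admissible sequence can grow.

For the Hebbian rule $G(x)=x$ the threshold is $n/(2\log n)$ ([1], [2]). Nonlinear synapses were studied by the methods of statistical mechanics in [3] and [4]. In Sompolinsky's analysis [3] they act like Hebbian synapses of strength $E(NG(N))$ plus noise, where $N$ denotes a standard normal variable. Mazza [5, Theorem 2] proved that

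$$M(n)=\frac{n}{2\log n}\,\frac{(E(NG(N)))^2}{E(G(N)^2)} \tag{1.3}$$

is admissible when $G$ is bounded, has a bounded continuous derivative, and $E(NG(N))>0$. He also showed that retrieval fails for such functions when $E(NG(N))<0$, and when $G$ is even. He left the case $E(NG(N))=0$ open, suspecting that the mean signal could then have either sign [5, Remark 1]. We know of no later capacity bound for this case.

We call $G$ *critical* if it is bounded, continuous, nonconstant and $E(NG(N))=0$. For $0<s\le1$, let $C^s$ be the class of bounded functions with $|G(x)-G(y)|\le C|x-y|^s$. Our main result (Theorem 2) is that, for critical $G\in C^s$ with $s>1/4$, every admissible sequence satisfies

$$M(n)\le\Big(\frac{3n}{4\log n}\Big)^{1/3}\quad\text{for all large } n. \tag{1.4}$$

The constant $3/4$ cannot be lowered, even for smooth functions with compact support. Thus (1.4) is the exact limit of what a critical function can achieve in the regularity class of (1.3).

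Rough functions behave differently (Theorem 3). For critical functions in $C^s$ the best power of $n$ is $1-3s+O(s^2)$ as $s\to0$, and it is at least $2/3$ for $s=1/10$. With continuity alone, the attainable sequences are exactly those which are $o(n/\log n)$. We do not determine the Hölder exponent at which (1.4) breaks down; it lies in $[1/10,1/4]$.

For smooth $G$, the cube root comes from a term of order $1/m$ in the Edgeworth expansion. The difficulty is that $Z_{ij}$ lives on a lattice. This produces a further term, familiar from [6], which for $G\in C^s$ can be as large as $m^{-s/2}$. It does allow retrieval at isolated loads far above (1.4) (Example 2). We show that for $s>1/4$ it cannot help at all loads together: a one-sided bound on this term forces extra regularity on the odd part of $G$, and the term then averages to $o(1/m)$.

## 2 Preliminaries

Let

$$S_i:=\sum_{j\ne i}\xi_i^{(1)}\xi_j^{(1)}G(Z_{ij}),$$

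so that $P(n,m)=P(\min_iS_i>0)$. The convention for ties plays no role below. Set

$$\lambda_m:=E\big(\xi_1^{(1)}\xi_2^{(1)}G(Z_{12})\big),\qquad \sigma^2:=\mathrm{Var}(G(N)),\qquad x(n,m):=\frac{\lambda_m\sqrt n}{\sigma\sqrt{2\log n}}.$$

The patterns are exchangeable, and therefore

$$\sqrt m\,\lambda_m=E(Z_{12}G(Z_{12})). \tag{2.1}$$

The following lemma reduces the storage problem to the study of $\lambda_m$. Its first part is the union bound used in [1] and [5].

**Lemma 1** *Let $G$ be bounded, continuous and nonconstant, and let $m=m(n)\to\infty$.*

*(i) If $\liminf x(n,m)>1$, then $P(n,m)\to1$.*

*(ii) If $\limsup x(n,m)<1$ and $m/\log n\to\infty$, then $P(n,m)\to0$.*

*(iii) If $\lambda_{m(n)}\le0$ for all large $n$, then $P(n,m)\to0$.*

*The same holds along any subsequence of values of $n$.*

**Proof:** Adding a constant $c$ to $G$ preserves $\lambda_m$ and $\sigma$. It changes each $S_i$ by at most $|c|(1+|\sum_j\xi_j^{(1)}|)$, which is $O(\sqrt n)$ in probability. Such a change does not affect (2.2) and (2.3) below, so in proving them we assume $E(G(N))=0$.

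Put $\xi_i:=(\xi_i^{(\nu)})_{\nu\le m}$ and $X_{ij}:=\xi_i^{(1)}\xi_j^{(1)}G(Z_{ij})-\lambda_m$. Given $\xi_i$, the variables $X_{ij}$, $j\ne i$, are independent, bounded and centered, with a common variance $v_m\to\sigma^2$. By Bernstein's inequality and the union bound, with probability tending to one,

$$\min_iS_i\ge(n-1)\lambda_m-(\sigma+o(1))\sqrt{2n\log n}. \tag{2.2}$$

This proves (i).

For (ii) take $p=\lfloor n^{1-\varepsilon}\rfloor$ with $\varepsilon>0$ small, and for (iii) take $p=\min(m,\lfloor\sqrt n\rfloor)$. By Hoeffding's inequality, with probability tending to one,

$$\max_{i\le p}\Big|\sum_{j\le p,\,j\ne i}X_{ij}\Big|=o(\sqrt n),\qquad \max_{i<i'\le p}\frac{|\langle\xi_i,\xi_{i'}\rangle|}{m}\le3\sqrt{\frac{\log p}{m}}\longrightarrow0 .$$

Condition on such $\xi_1,\dots,\xi_p$. The vectors $(X_{ij})_{i\le p}$, $j>p$, are then i.i.d. By Lindeberg's theorem, $(Z_{ij},Z_{i'j})$ tends in law to a pair of independent standard normal variables, uniformly in $i\ne i'$. Hence the correlations between distinct coordinates are at most some $\delta_n\downarrow0$.

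We now apply [7, Proposition 2.1]. It concerns the normalized sum of $n'$ independent centered vectors in $\mathbb R^p$, with uniformly bounded coordinates whose variances are bounded away from zero. The probability of any rectangle differs by $O((\log^7(pn')/n')^{1/6})$ from its probability under the centered Gaussian law with the same covariance. Here $n'=n-p\sim n$.

By Slepian's inequality, the maximum of the Gaussian vector stochastically dominates

$$\sqrt{v_m}\Big(\sqrt{1-\delta_n}\,\max_{1\le i\le p}N_i+\sqrt{\delta_n}\,N_0\Big),$$

where the $N_i$ are independent and standard normal. The Gaussian vector is symmetric, so with probability tending to one

$$\min_iS_i\le(n-1)\lambda_m-(\sigma-o(1))\sqrt{2n\log p}. \tag{2.3}$$

This gives (ii) and (iii). $\square$

We note one consequence:

$$\text{if $G$ has an admissible sequence, then }\lambda_m>0\text{ for all large }m. \tag{2.4}$$

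Indeed, otherwise (iii) applies to the largest $m\le M(n)$ with $\lambda_m\le0$.

## 3 Riemann Sums

Let $\varphi$ be the standard normal density, $G_o$ the odd part of $G$, and $H_4(x):=x^4-6x^2+3$. Put

$$f:=G_o\varphi,\qquad g(x):=xf(x),\qquad R_m:=\frac2{\sqrt m}\sum_{k\equiv m\ (\mathrm{mod}\ 2)}g\Big(\frac k{\sqrt m}\Big), \tag{3.1}$$

and

$$\kappa_G:=-\frac1{12}E\big(NH_4(N)G(N)\big),\qquad c_G:=\frac{\kappa_G^2}{\sigma^2}. \tag{3.2}$$

Thus $R_m$ is a Riemann sum for $\int g=E(NG(N))$, and this integral vanishes when $G$ is critical.

**Lemma 2** *If $G$ is bounded and continuous, then*

$$\sqrt m\,\lambda_m=R_m+\frac{\kappa_G+o(1)}{m}.$$

**Proof:** By symmetry we may replace $G$ by $G_o$ in (2.1). Stirling's formula gives, uniformly for $x=k/\sqrt m$ with $k\equiv m \pmod 2$ and $|x|\le\log m$,

$$P(Z_{12}=x)=\frac{2\varphi(x)}{\sqrt m}\Big(1-\frac{H_4(x)}{12m}+O\Big(\frac{\log^8m}{m^2}\Big)\Big).$$

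The points with $|x|>\log m$ contribute $o(1/m)$ to both (2.1) and $R_m$. The Riemann sums of $gH_4$ converge to $-12\kappa_G$, and the result follows. $\square$

**Theorem 1** *Let $G\in C^s$ be critical. Fix $0<\eta<1$ and put*

$$R^*(M):=\min\{R_m:\ M/(1+\eta)\le m\le M\}.$$

*(a) If $s<1/2$, then $R^*(M)\le M^{-3s/2+o(1)}$ as $M\to\infty$.*

*(b) If $s>1/4$ and $\inf_m mR_m>-\infty$, then $\limsup_{M\to\infty}MR^*(M)\le0$.*

We prove this theorem in the Appendix.

**Theorem 2** *Let $G$ be critical.*

*(a) Suppose that $G\in C^s$ with $s>1/4$, and that $M(n)$ is admissible. Then $\kappa_G\ge0$ and*

$$M(n)\le\Big((c_G+o(1))\frac{n}{2\log n}\Big)^{1/3}.$$

*(b) Suppose that $G$ has two bounded continuous derivatives and $\kappa_G>0$. Then $(1-\varepsilon)(c_G\,n/(2\log n))^{1/3}$ is admissible for every $0<\varepsilon<1$.*

*(c) We have $c_G<3/2$. The supremum of $c_G$ over smooth, compactly supported critical functions with $\kappa_G>0$ equals $3/2$.*

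**Proof:** (a) By (2.4) and Lemma 2, $mR_m$ is bounded below. Theorem 1(b) therefore gives, for every large $M$, an integer $m\in[M/(1+\eta),M]$ with

$$0<\lambda_m\le(\kappa_G+o(1))\,m^{-3/2}. \tag{3.3}$$

In particular $\kappa_G\ge0$.

Suppose that $M(n)^3\ge An/(2\log n)$ for infinitely many $n$, where $A>c_G$. Choose $\eta$ with $(1+\eta)^3c_G<A$, and for these $n$ take $m(n)$ from (3.3) with $M=(An/(2\log n))^{1/3}$. Then $m(n)\le M(n)$ and

$$\limsup x(n,m(n))^2\le(1+\eta)^3c_G/A<1 .$$

By Lemma 1(ii), this contradicts admissibility.

(b) Here $g''$ is integrable, so the Fourier transform $\hat g(y):=\int g(x)e^{-2\pi ixy}dx$ is $o(y^{-2})$. Poisson summation gives

$$R_m=\sum_{l\ne0}(-1)^{lm}\hat g(l\sqrt m/2)=o(1/m).$$

Hence $\lambda_m\sim\kappa_Gm^{-3/2}$, and Lemma 1(i) applies.

(c) In terms of Hermite polynomials, $xH_4=H_5+4H_3$. So $NH_4(N)$ is orthogonal to $1$ and $N$, and its variance is $5!+16\cdot3!=216$. By Cauchy–Schwarz, $c_G\le216/144=3/2$. Equality is impossible for bounded $G$.

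Now let $\chi\ge0$ be smooth, even, compactly supported and equal to $1$ near $0$. Put

$$G_L(x):=-\chi(x/L)\,xH_4(x)-a_L\,x\chi(x),$$

where $a_L$ makes $G_L$ critical. As $L\to\infty$ we have $a_L\to0$, so $G_L(N)\to-NH_4(N)$ in $L^2$. Thus $\kappa_{G_L}\to18$ and $c_{G_L}\to3/2$. $\square$

We next construct rough functions for which the lattice term helps at every large load.

**Theorem 3** *(a) A sequence $M(n)\to\infty$ is admissible for some critical function if and only if $M(n)=o(n/\log n)$.*

*(b) Let $0<s\le1/10$ and $\beta:=\frac12\big(1+s-\sqrt{1-10s+s^2}\big)$. There are a critical $G\in C^s$ and a constant $c>0$ for which $c\,(n/\log n)^{1/(1+\beta)}$ is admissible.*

*(c) If $0<s\le1/4$ and $G\in C^s$ is critical, every admissible sequence is at most $n^{1/(1+3s)+o(1)}$.*

Note that $\beta=1/2$ for $s=1/10$. Also $\beta=3s+O(s^2)$, so the exponents in (b) and (c) agree to first order in $s$.

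**Proof:** We start with the upper bounds. For critical $G$, Lemma 2 gives $\sqrt m\lambda_m\to0$. By Lemma 1(ii), retrieval fails at $m=\lfloor cn/\log n\rfloor$ for every $c>0$. This proves necessity in (a).

For (c), apply Theorem 1(a) with $M=n^{1/(1+3s)+\varepsilon}$. We get a load $m\le M$, of order $M$, with $\lambda_m\le m^{-(1+3s)/2+o(1)}$. Lemma 1(ii) applies again.

For the constructions, let $D$ run through $1,2,4,\dots$. The set

$$\Lambda_D:=\{k/\sqrt m:\ k\in\mathbb N,\ m\le D\}\cap[2,3]$$

has at most $2D^{3/2}$ points. Given numbers $L_D\ge D$, put

$$B_D(x):=\max\big(0,\ 1-L_D\,\mathrm{dist}(|x|,\Lambda_D)\big).$$

This function is supported in $1\le|x|\le4$. Its integral is $O(D^{3/2}/L_D)$ and its total variation is $O(D^{3/2})$.

Let $\mathcal E_m(u)$ be the Riemann sum of $u$ formed as in (3.1), minus $\int u$. Since $B_D\ge0$, we have $\mathcal E_m(B_D)\ge-\int B_D$. Also $|\mathcal E_m(B_D)|$ is at most $2/\sqrt m$ times the total variation. Finally, if $D\ge m\ge16$, then $B_D=1$ at all lattice points with $2\le|x|\le3$, so its Riemann sum is at least $1$. Hence, for $m\ge16$ and with an absolute constant $C$,

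$$\mathcal E_m(B_D)\ge\mathbf 1_{\{D\ge m\}}-CD^{3/2}\min(L_D^{-1},m^{-1/2}). \tag{3.4}$$

Given summable $b_D\ge0$, define

$$g:=\sum_Db_DB_D-c'B_1,\qquad G(x):=\frac{g(x)}{x\varphi(x)},$$

where $c'$ is chosen so that $\int g=0$, and $G(0):=0$. Then $G$ is odd, continuous and compactly supported, and $E(NG(N))=0$. By (3.4),

$$R_m\ge\sum_{D\ge m}b_D-C\sum_Db_DD^{3/2}\min(L_D^{-1},m^{-1/2})-O(m^{-1/2}). \tag{3.5}$$

In both choices below the right side is positive for large $m$. So $G$ is nonconstant, hence critical.

For (b), take $b_D=D^{-\beta/2}$ and $L_D=AD^{a}$, where $a=\beta/(2s)$ and $A\ge1$ is a constant. The equation $\beta^2-(1+s)\beta+3s=0$ says that $a(1-\beta)=(3-\beta)/2$. Thus $a\ge3/2$ and

$$b_D=(L_D/A)^{-s},\qquad b_DD^{3/2}=(L_D/A)^{1-\beta}.$$

The first identity gives $\sum_Db_D\min(1,L_D|x-y|)=O(|x-y|^s)$, so $G\in C^s$. By the second, the middle term of (3.5) is at most $C_sA^{\beta-1}m^{-\beta/2}$ in absolute value, with $C_s$ independent of $A$. The first term of (3.5) is at least $(2m)^{-\beta/2}$. Since $\beta<1$, a large $A$ gives $\lambda_m\ge c''m^{-(1+\beta)/2}$ for some $c''>0$ and all large $m$. Lemma 1(i) concludes.

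For (a), the function

$$\delta(x):=x^{-1/5}+\sup\big\{(M(n)\log n/n)^{1/4}:\ M(n)\ge x\big\}$$

decreases to $0$. Take $b_D=\delta(D/2)-\delta(D)$ and $L_D=D^3$. Then (3.5) gives $R_m\ge\delta(m)-O(m^{-1/4})$, so $\sqrt m\lambda_m\ge\delta(m)/2$ for large $m$. For large $m\le M(n)$ it follows that

$$\frac{n\lambda_m^2}{\log n}\ge\frac14\Big(\frac{n}{M(n)\log n}\Big)^{1/2}\longrightarrow\infty,$$

and Lemma 1(i) applies. $\square$

**Example 1** The function $G(x)=e^{1/2}\sin x-\frac12e^2\sin2x$ is critical, with $\kappa_G=1/4$. For $\pm G$ we get $\lambda_m\sim\pm\frac14m^{-3/2}$. Both signs therefore occur, as suspected in [5].

**Example 2** Let $0<s<1$ and $W(x):=\sum_{j\ge0}2^{-js}\sin(2\pi2^jx)$. Then $W\in C^s$ and $c_0:=E(NW(N))>0$. Choose $c$ so that $G(x)=W(x)-c\sin x$ is critical. Take $y=2^i\mp1$ and $m=4y^2$.

On the lattice $\mathbb Z/y$ we have $W=W_i\pm2^{-is}W$, where $W_i$ is the sum over $j<i$. By Poisson summation, the Riemann sums of $x\varphi W_i$ and of $cx\varphi\sin x$ both equal $c_0+O(e^{-y})$. Hence $R_m\sim\pm c_0y^{-s}$.

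The upper sign gives retrieval at isolated loads of order $(n/\log n)^{1/(1+s)}$. The lower sign shows, by (2.4), that $G$ has no admissible sequence. So Theorem 2(a) needs the requirement, in (1.2), that all smaller diverging loads be retrieved too.

**Remark 1** The restriction $s\le1/10$ comes from the crude bound (3.4). If the errors $\mathcal E_m(B_D)$ for $m>D$ showed square-root cancellation, a smoothed version of the construction should work for all $s<1/4$. We therefore expect $1/4$ to be the exact threshold for (1.4), but we have not proved this.

## 4 Appendix

We now prove Theorem 1. Lowering $s$ if necessary, we assume $s<1/2$. Only loads $m=4r$ are used. For these, $R_{4r}=R(\sqrt r)$, where

$$R(y):=\frac2y\sum_{k\ge1}g(k/y),\qquad y>0.$$

Lemma 3 compares averages of $R$ over the points $\sqrt r$ with integrals of $R$, and its error decreases as $g$ becomes smoother. Lemma 4 shows that, under the one-sided hypothesis, a small error makes $g$ smoother in turn.

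Throughout, $K$ is large and $\varepsilon>0$ is small. Constants in $\ll$ may depend on $G$, $\varepsilon$ and other fixed parameters. Constants in an exponent $O(\varepsilon)$ depend only on $s$. We write $H^\tau$ for the $L^2$ Sobolev space on $\mathbb R$. We fix a smooth even probability density $\psi$ supported in $[-1,1]$, and write $A_h$ for the convolution of a function $A$ with $h^{-1}\psi(\cdot/h)$.

For $u=f$ and $u=g$, the difference $u(\cdot+a)-u$ is $O(|a|^s)$ in $L^1$, $L^2$ and $L^\infty$. In particular $f,g\in H^\tau$ for all $\tau<s$. Since $f$ is odd, we also have $|f(x)|\ll|x|^s$.

**Lemma 3** *Let $V$ be smooth and supported in $[K/4,4K]$, with $\|V^{(p)}\|_2\ll_pK^{p\varepsilon}$ for all $p\ge0$. Put*

$$\Delta(V):=\sum_{r\ge1}\frac{V(\sqrt r)R(\sqrt r)}{2\sqrt r}-\int V(y)R(y)\,dy .$$

*(i) If $g\in H^\tau$ with $1/2<\tau\le1$, then $|\Delta(V)|\ll K^{-2\tau+O(\varepsilon)}$.*

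*(ii) If $s\le t\le1/2$ and $g\in H^\tau$ for all $\tau<t$, then $|\Delta(V)|\ll K^{-\rho(t)+O(\varepsilon)}$, where*

$$\rho(t):=\frac{3s}{1-2(t-s)}-\frac12 .$$

**Proof:** Let $\omega(r):=V(\sqrt r)/r$. Then

$$\|\omega\|_2\ll K^{-3/2},\qquad\|\omega^{(p)}\|_1\ll_pK^{-1/2-p(1-\varepsilon)},\qquad\sum_r|\omega(r)|\ll K^{-1/2}. \tag{4.1}$$

For bounded continuous $u$, put

$$\Delta_k(u):=\sum_r\omega(r)u(k/\sqrt r)-\int\omega(r)u(k/\sqrt r)\,dr,$$

so that $\Delta(V)=\sum_{k\ge1}\Delta_k(g)$. Let $Q_0$ be the power of two in $[K^{1+\varepsilon},2K^{1+\varepsilon})$, and set $\Delta^*(u):=\sum_{1\le k<Q_0}\Delta_k(u)$. The Gaussian decay of $g$ gives $\Delta(V)=\Delta^*(g)+O(K^{-10})$. We claim that

$$|\Delta^*(u)|\ll K^{1/2+\varepsilon}\|u\|_\infty,\qquad|\Delta^*(u)|\ll K^{-2\tau+O(\varepsilon)}\|u\|_{H^\tau}\quad(1/2<\tau\le1). \tag{4.2}$$

The first bound follows from (4.1). For the second, it suffices to treat one block $Q\le k<2Q$, as there are $O(\log K)$ blocks. Put $X:=Q/K$ and $a_k:=k^2/X^2\in[K^2,4K^2)$. Let

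$$U(z):=\zeta(z)\,u(X/\sqrt z),$$

where $\zeta$ is a fixed smooth function with compact support in $(0,\infty)$, equal to $1$ on $[1/64,16]$. Then $u(k/\sqrt r)=U(r/a_k)$ on the support of $\omega$. Moreover

$$\|U\|_{H^\tau}\ll X^{-1/2}K^\varepsilon\|u\|_{H^\tau}. \tag{4.3}$$

This follows from a change of variable for $\tau=0$ and $\tau=1$, and by interpolation in between.

Since $\tau>1/2$, we have $\|\hat U\|_1\ll\|U\|_{H^\tau}$. Fourier inversion and Poisson summation give

$$\sum_{Q\le k<2Q}\Delta_k(u)=\int\hat U(\theta)\sum_{Q\le k<2Q}\ \sum_{j\ne0}\hat\omega(j-\theta/a_k)\,d\theta. \tag{4.4}$$

By (4.1), $|\hat\omega(z)|\ll_p(K^{1-\varepsilon}|z|)^{-p}$. At a cost of $O(K^{-10}\|U\|_{H^\tau})$, we may therefore replace $\hat\omega(j-\theta/a_k)$ by its restriction $\Omega_{jk}(\theta)$ to $|j-\theta/a_k|\le K^{2\varepsilon-1}$. Note that $\|\Omega_{jk}\|_2^2\le a_k\|\omega\|_2^2\ll K^{-1}$.

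Let $J\le j,j'<2J$. The supports of $\Omega_{jk}$ and $\Omega_{j'k'}$ can meet only if

$$\Big|\frac j{j'}-\frac{k'^2}{k^2}\Big|\le\delta:=\frac{8K^{2\varepsilon-1}}{J}. \tag{4.5}$$

We count the solutions by the argument of Fouvry and Iwaniec [8]. Fix $d=\gcd(j,j')$ and $d'=\gcd(k,k')$, and put $A=(J/d)^2$ and $B=(Q/d')^2$. The pairs $(j,j')$ give $O(A)$ distinct ratios, spaced $\gg1/A$ apart. The pairs $(k,k')$ give $O(B)$ distinct values $k'^2/k^2$, spaced $\gg1/B$ apart. The number of solutions with these divisors is thus

$$\ll\min\big(A(1+\delta B),\,B(1+\delta A)\big)\le\sqrt{AB}+\delta AB.$$

Summing over $d$ and $d'$, we find that the number of solutions of (4.5) is

$$\ll JQ\log(2J)\log(2Q)+\delta J^2Q^2\ll JQK^{3\varepsilon}\log(2J).$$

Consequently

$$\Big\|\sum_{J\le j<2J}\ \sum_{Q\le k<2Q}\Omega_{jk}\Big\|_2^2\ll JXK^{3\varepsilon}\log(2J).$$

This sum is supported in $\theta\ge JK^2/2$. By Cauchy–Schwarz and (4.3), its contribution to (4.4) is

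$$\ll K^{-2\tau+O(\varepsilon)}J^{1/2-\tau}\sqrt{\log(2J)}\ \|u\|_{H^\tau}.$$

The sum over $J=1,2,4,\dots$ converges, and negative $j$ are treated in the same way. This proves (4.2), and hence (i).

For (ii), write $g=(g-g_{1/L})+g_{1/L}$. We have $\|g-g_{1/L}\|_\infty\ll L^{-s}$ and $\|g_{1/L}\|_{H^{1/2+\varepsilon}}\ll L^{1/2-t+2\varepsilon}$. By (4.2),

$$|\Delta^*(g)|\ll K^{O(\varepsilon)}\big(K^{1/2}L^{-s}+K^{-1}L^{1/2-t+2\varepsilon}\big).$$

The choice $L=K^{3/(1-2(t-s))}$ gives (ii). $\square$

**Lemma 4** *Suppose that $s>1/4$ and $R(\sqrt r)\ge-C/r$ for all integers $r\ge1$. Then $g\in H^\tau$ for some $\tau>3/4$.*

**Proof:** Let

$$F(y):=\frac1{2\pi}\int f(x)\sin(2\pi xy)\,dx,$$

so that $F'=\hat g$ and $|F(y)|\ll y^{-s}$ for $y>0$. Write $\|\cdot\|_K$ for the norm of $L^2[K,2K]$. Let $\alpha$ be the supremum of the exponents $a$ with $\|F\|_K\ll K^{-a}$, and let $t$ be the corresponding supremum for $F'$. Then $g\in H^\tau$ for all $\tau<t$. We assume $t\le3/4$ and derive a contradiction.

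All derivatives of $F$ lie in $L^2(\mathbb R)$. Apply the interpolation inequality

$$\|A'\|_K\ll_p\|A\|_K+\|A\|_K^{1-1/p}\|A^{(p)}\|_K^{1/p}$$

with large $p$, to $A=F$ and to $A=F'$. Since also $\alpha\ge s$, we get

$$s\le\alpha\le t\le3/4,\qquad\|F''\|_K\ll K^{-t+\varepsilon/2}. \tag{4.6}$$

Put $\rho:=\rho(\min(t,1/2))$ and $b:=(\alpha+\rho)/2$. The function $\rho(\cdot)$ increases from $3s-1/2>s$ to $1$ on $[s,1/2]$. Hence $s<\rho\le1$ and $s<b<1$.

We use the classical Möbius inversion of Riemann sums (see [9]). For $y>0$ we have the absolutely convergent series

$$\Phi(y):=\sum_{l\ge1}\frac{F(ly)}l,\qquad F(y)=\sum_{l\ge1}\frac{\mu(l)}l\,\Phi(ly), \tag{4.7}$$

and

$$\|\Phi\|_K\le\sum_{l\ge1}l^{-3/2}\|F\|_{lK}\ll K^{-\alpha+\varepsilon}. \tag{4.8}$$

Furthermore $R=2\Phi'$. To see this, note that the continuous periodic function $x\mapsto y^{-1}\sum_{k\in\mathbb Z}g((k+x)/y)$ has Fourier coefficients $\hat g(ly)$, and that $\hat g(0)=0$. So the Fejér means of $2\sum_{l\ge1}F'(ly)$ converge to $R(y)$, boundedly on compact subsets of $(0,\infty)$. Integration in $y$ gives the identity.

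*Step 1: the negative part of $R_h$.* Let $K^{-\varepsilon}\le h\le K/10$. Take $v\ge0$ supported in $[K/2,3K]$ with $\|v\|_2=1$. Then Lemma 3 applies to $V=v_h\ge0$. By our hypothesis and (4.1), the sum in the definition of $\Delta(V)$ is at least $-O(K^{-3/2})$. Therefore

$$\int vR_h=\int VR\ge-O(K^{-\rho+O(\varepsilon)}).$$

Since $v$ is arbitrary, the negative part of $R_h$ satisfies

$$\|(R_h)_-\|_{L^2[K/2,3K]}\ll K^{-\rho+O(\varepsilon)}. \tag{4.9}$$

*Step 2: a two-sided bound.* Put $A=\Phi_h$, so that $A'=R_h/2$. Let $0\le\zeta\le1$ be supported in $[K/2,3K]$ and equal to $1$ on $[0.9K,2.1K]$, with $|\zeta'|\ll1/K$. We use $|A'|=2(A')_-+A'$ and $(A|A|)'=2|A|A'$, and integrate by parts. By (4.8) and (4.9),

$$\int\zeta|A||A'|=2\int\zeta|A|(A')_--\frac12\int\zeta'A|A|\ll K^{-\alpha-\rho+O(\varepsilon)}+K^{-1-2\alpha+2\varepsilon}\ll K^{-2b+O(\varepsilon)}.$$

All real $p,q$ satisfy $(p-q)^2\le2\big|\,p|p|-q|q|\,\big|$. So, for $|u|\le K/10$,

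$$\|\Phi_h(\cdot+u)-\Phi_h\|_K^2\le4|u|\int\zeta|A||A'|\ll|u|K^{-2b+O(\varepsilon)}. \tag{4.10}$$

By (4.7), $F_h(y)=\sum_l\mu(l)l^{-1}\Phi_{lh}(ly)$. We apply (4.10) with $(lK,lh,lu)$ in place of $(K,h,u)$, which respects all the constraints. We obtain

$$\|F_h(\cdot+u)-F_h\|_K\ll\sum_{l\ge1}l^{-3/2}(l|u|)^{1/2}(lK)^{-b+O(\varepsilon)}\ll|u|^{1/2}K^{-b+O(\varepsilon)}. \tag{4.11}$$

*Step 3: short increments.* From now on $h=K^{-\varepsilon}$. The quotient $(F_h(y+h)-F_h(y))/h$ is an average of $F'(y+z)$ over $|z|\le2h$. By (4.6), it differs from $F'$ by $O(hK^{-t+\varepsilon/2})$ in the norm $\|\cdot\|_K$. So (4.11) with $u=h$ gives

$$\|F'\|_K\ll K^{-b+O(\varepsilon)}+K^{-t-\varepsilon/2}.$$

By the definition of $t$, this means $t\ge\min(b-O(\varepsilon),\,t+\varepsilon/2)$. Letting $\varepsilon\to0$, we get

$$t\ge b. \tag{4.12}$$

*Step 4: long increments.* Let $T:=K^{b-s}$, so that $1\le T\le K/10$. Averaging (4.11) over $u$ against $T^{-1}\psi(u/T)$ gives

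$$\|F_h-(F_T)_h\|_K\ll T^{1/2}K^{-b+O(\varepsilon)}.$$

Up to a constant factor, $F_T$ is the Fourier transform of $q(x):=f(x)\hat\psi(Tx)$. For $0<a\le1/T$, the Hölder condition and $|f(x)|\ll|x|^s$ give

$$|q(x+a)-q(x)|\ll\frac{a^s+|x|^sTa}{(1+T|x|)^2}\ll\frac{a^s}{1+T|x|}.$$

Plancherel's theorem with $a=1/(8K)$ now yields $\|F_T\|_{L^2[K/2,3K]}\ll T^{-1/2}K^{-s}$. Also $\|F-F_h\|_K\ll hK^{-t+\varepsilon/2}\le K^{-\alpha-\varepsilon/2}$. Adding the three estimates, we find

$$\|F\|_K\ll K^{-(b+s)/2+O(\varepsilon)}+K^{-\alpha-\varepsilon/2}.$$

As in Step 3, this forces $2\alpha\ge b+s$. Since $\alpha=2b-\rho$, we conclude with (4.12) that

$$t\ge b\ge\frac{s+2\rho}3. \tag{4.13}$$

*Step 5: the contradiction.* If $t\ge1/2$, then $\rho=1$, and (4.13) gives $t\ge(s+2)/3>3/4$. If $t<1/2$, then $\rho\ge3s(1+2(t-s))-1/2$, and (4.13) gives

$$t-s\ge\frac23(\rho-s)\ge\frac{4s-1}3+4s\,(t-s)>t-s .$$

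Both cases are impossible. $\square$

**Proof of Theorem 1**

Let $\chi\ge0$ be smooth, nonzero and supported in $(1,\sqrt{1+\eta})$. Define $K$ by $4(1+\eta)K^2=M$, and put $V(y):=K^{-1/2}\chi(y/K)$.

We first estimate the integral in $\Delta(V)$. Substituting $x=k/y$ and using $\int_0^\infty g=0$, we get

$$\int VR=2K^{1/2}\int_0^\infty g(x)\Theta(Kx)\,dx,\qquad\Theta(z):=\frac1z\sum_{k\ge1}\chi(k/z)-\int\chi .$$

Poisson summation gives $|\Theta(z)|\ll(1+z)^{-4}$. Since $|g(x)|\ll|x|^{1+s}$, it follows that $|\int VR|\ll K^{-3/2-s}$.

The weights $V(\sqrt r)/(2\sqrt r)$ are nonnegative and their sum is of order $K^{1/2}$. They vanish unless $4r\in[M/(1+\eta),M]$. A minimum is at most a weighted average, so

$$R^*(M)\le C\big(K^{-1/2}|\Delta(V)|+K^{-2-s}\big). \tag{4.14}$$

By Lemma 3(ii) with $t=s$, the right side is $O(K^{-3s+O(\varepsilon)})$. As $K^2$ is of order $M$, this proves (a).

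Under the hypotheses of (b), Lemma 4 gives $g\in H^\tau$ for some $\tau\in(3/4,1]$. By Lemma 3(i), the right side of (4.14) is then $O(K^{-1/2-2\tau+O(\varepsilon)}+K^{-2-s})$. For small $\varepsilon$ this is $o(K^{-2})=o(1/M)$, which proves (b). $\square$

## References

[1] R. McEliece, E. Posner, E. Rodemich and S. Venkatesh. The capacity of the Hopfield associative memory. IEEE Trans. on Information Theory, vol. 33: pp. 461–482, 1987.

[2] A. Bovier. Sharp upper bounds on perfect retrieval in the Hopfield model. J. Appl. Probab., vol. 36: pp. 941–950, 1999.

[3] H. Sompolinsky. Neural networks with nonlinear synapses and a static noise. Physical Review A, vol. 34: pp. 2571–2574, 1986.

[4] J. L. van Hemmen and R. Kühn. Nonlinear neural networks. Physical Review Letters, vol. 57: pp. 913–916, 1986.

[5] C. Mazza. On the storage capacity of nonlinear neural networks. Neural Networks, vol. 10: pp. 593–597, 1997. Statements are numbered as in the preprint of December 20, 1994.

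[6] C.-G. Esseen. Fourier analysis of distribution functions. A mathematical study of the Laplace–Gaussian law. Acta Math., vol. 77: pp. 1–125, 1945.

[7] V. Chernozhukov, D. Chetverikov and K. Kato. Central limit theorems and bootstrap in high dimensions. Ann. Probab., vol. 45: pp. 2309–2352, 2017. arXiv:1412.3661.

[8] E. Fouvry and H. Iwaniec. Exponential sums with monomials. J. Number Theory, vol. 33: pp. 311–333, 1989.

[9] A. Wintner. An Arithmetical Approach to Ordinary Fourier Series. Baltimore, 1945.
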